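\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\R^{d\times d}_{\mathrm{sym}}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hto}{\xrightarrow{H}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Sharp Existence Threshold in Coefficient Control]
{A Sharp Existence Threshold for the Desired Control in Coefficient
Control of Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study control in the matrix-valued coefficient $q$ of an obstacle
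problem in dimension at most three, with a constant obstacle, bounds
$q_{\min}I\preccurlyeq q\preccurlyeq q_{\max}I$, and Tikhonov term
$\|q-q_d\|^2$. Optimal solutions are known to exist for $q_d=0$. We show
that this result extends exactly up to
$q_d\preccurlyeq\frac32q_{\min}I$. For any given load, the problem is
solvable for all weakly lower semicontinuous, differentiable state costs
that are bounded from below if and only if this inequality holds almost
everywhere on the set where some state has a nonzero gradient. If it holds
on the whole domain, minimizing sequences are strongly precompact. If it
fails within a ball on which $q_d$ is of class $W^{2,1}$, we construct a
load and a desired state for which $L^2$-tracking has no solution, for the
obstacle problem, its penalizations, and the linear equation alike.
\end{abstract}

\maketitle

\section{Introduction}
This article is concerned with the solvability of the problem
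\begin{equation}\label{eq:P}\tag{P}
  \begin{aligned}
    \min\;&J(q,u)=j(u)+\frac{\alpha}{2}\|q-q_d\|^2\\
    &\text{s.t.}\;\left\{
    \begin{aligned}
      (q\nabla u,\nabla(v-u))&\ge(f,v-u) & \forall v&\in K,\\
      u&\in K, & q&\in\Qad.
    \end{aligned}\right.
  \end{aligned}
\end{equation}
Here $K$ consists of the functions in $H^1_0(\Omega)$ below a constant
obstacle, and $\Qad$ of the symmetric matrix fields with eigenvalues in
$[q_{\min},q_{\max}]$. The desired control $q_d$ represents a reference
material or an a priori guess for the coefficient.

Hehl, Khimin, Neitzel, Simon, Wick, and Wollner~\cite[Theorem~2.2]{Hehl}
proved that~\eqref{eq:P} has a solution if $q_d=0$, for every weakly lower
semicontinuous, Fr\'echet differentiable $j$ that is bounded from below.
Their numerical experiments, however, all use a nonzero $q_d$. The
subsequent work of Simon and Wollner~\cite{SW} provides optimality
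conditions and strong convergence of regularized controls in two
dimensions, again for $q_d=0$. For control in the right-hand side, a shift
of the Tikhonov term has no effect on the existence proof. Here it does,
because the proof uses H-convergence~\cite{MT,Allaire}, which is not
compatible with translations of the coefficient.

The lower semicontinuity of $\|q\|^2$ under H-convergence was shown by
Deckelnick and Hinze~\cite{DH}; see also the monotone cost functionals in
free material optimization~\cite{HKLS}. It rests on the fact that the
H-limit lies below the weak limit. This argument needs a cost that is
increasing in $q$, and so it reaches $q_d\preccurlyeq q_{\min}I$. The only
admissible control in that range is $q_{\min}I$ itself. Perturbation
theorems for nonconvex problems~\cite{Baranger,Bidaut} give solutions for a
dense set of $q_d$, but not for a prescribed one.

Counterexamples to existence in coefficient control go back to
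Murat~\cite{Murat}; a recent one is due to Buttazzo, Casado-D\'iaz, and
Maestre~\cite{BCM}. They concern scalar coefficients, which do not form an
H-closed set. In~\eqref{eq:P} the admissible set is convex and H-compact,
so only the strictly convex Tikhonov term can cause a failure. Relaxed
control costs have an integral representation~\cite{CabibDalMaso}, but
their explicit form is unknown in general, cf.~\cite[Remark~2.5]{BCM2}.

We show that the existence theorem of~\cite{Hehl} can be improved exactly
up to the threshold
\begin{equation}\label{eq:T}\tag{T}
  q_d(x)\preccurlyeq\tfrac32\,q_{\min}I ,
\end{equation}
whatever the values of $q_{\max}$, $\alpha$, and the dimension $d\le3$.
If~\eqref{eq:T} holds a.e.\ in $\Omega$, solutions exist and minimizing
sequences are strongly precompact (Theorem~\ref{thm:existence}). Our main
result, Theorem~\ref{thm:main}, applies to any fixed $f$ and $q_d$ in
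$L^2$. It states that~\eqref{eq:P} is solvable for all $j$ in the class
of~\cite{Hehl} if and only if~\eqref{eq:T} holds a.e.\ on the set where
some state has a nonzero gradient. The counterexample in this theorem is a
smooth functional $j$ that is not of tracking type.
Theorem~\ref{thm:tracking} treats $j(u)=\frac12\|u-u_d\|^2$. There we
assume that $q_d$ is locally of class $W^{2,1}$, and we construct both $f$
and $u_d$.

The constant $\frac32$ has a simple source. Fine layers average $1/q$, and
$s\mapsto(1/s-c)^2$ is convex precisely where $1/s\ge\frac23c$. To obtain
existence, one has to show that no other microstructure does better. To
obtain non-existence, a failure of lower semicontinuity is not enough. Many
matrix fields produce the same state, and the cheapest of them might avoid
the range in which layering pays. We exclude this by showing that a change
of the coefficient on a set of arbitrarily small measure makes the flux
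locally a function of the state alone (Lemma~\ref{lem:rigid}).

The article proceeds as follows. Section~\ref{sec:existence} fixes the
setting and proves existence under~\eqref{eq:T}. In
Section~\ref{sec:necessity}, we prove necessity for a given load.
Tracking-type and regularized problems are the subject of
Section~\ref{sec:tracking}. Section~\ref{sec:examples} contains an explicit
counterexample and a discussion of the test problem of~\cite{Hehl}, and
Section~\ref{sec:outlook} lists some remaining questions.

\section{Problem Statement and Existence below the Threshold}
\label{sec:existence}
In this section, we state the assumptions, recall the facts on
H-convergence that we use, and prove that~\eqref{eq:T} is sufficient.

\subsection{Notation and Preliminaries}
Let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded domain. Matrices
carry the Frobenius product $A:B$, its norm $|A|$, and the semidefinite
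order $\preccurlyeq$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for all
$L^2$-norms and products. We abbreviate $a=q_{\min}$ and $b=q_{\max}$,
where $0<a<b$, and set
\begin{align*}
  \M&=\{A\in\Sym : aI\preccurlyeq A\preccurlyeq bI\}, &
  Q&=L^2(\Omega;\Sym),\\
  \Qad&=\{q\in Q : q(x)\in\M\text{ a.e.}\}, &
  K&=\{v\in H^1_0(\Omega) : v\le\psi\}.
\end{align*}
The orthogonal projection $\Pi$ onto $\M$ truncates the eigenvalues to
$[a,b]$. The data are constants $\psi,\alpha>0$, a load $f\in L^2(\Omega)$,
and $q_d\in Q$. We put
\[
  R(q)=\tfrac12\|q-q_d\|^2 .
\]
A functional $j\colon H^1_0(\Omega)\to\R$ is called \emph{admissible} if it
is weakly lower semicontinuous, Fr\'echet differentiable, and bounded from
below.

Let $S(q)=S_\infty(q)$ be the solution of the variational inequality
in~\eqref{eq:P}. For $0\le\gamma<\infty$, let
$u=S_\gamma(q)\in H^1_0(\Omega)$ solve the regularized equation
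of~\cite{Hehl},
\[
  -\nabla\cdot(q\nabla u)+\gamma\max(u-\psi,0)^3=f .
\]
We denote by $(\mathrm P_\gamma)$ the problem of minimizing
$J(q,S_\gamma(q))$ over $\Qad$. Thus $(\mathrm P_\infty)$ is~\eqref{eq:P},
and $(\mathrm P_0)$ is governed by the linear equation. For every
$\gamma\in[0,\infty]$, the state $u=S_\gamma(q)$ satisfies
\begin{equation}\label{eq:state}
  -\nabla\cdot(q\nabla u)+\lambda=f,\quad \lambda\ge0,\quad
  \lambda=0\text{ a.e.\ on }\{u<\psi\},\quad \|\lambda\|\le3\|f\|.
\end{equation}
For $\gamma=\infty$, see~\cite[Chapter~5, Proposition~2.2]{Rodrigues}
or~\cite[Section~2.1]{Hehl}. For $\gamma<\infty$, the bound follows by
testing with $\min(\lambda,N)$ and letting $N\to\infty$. Since
$\lambda u\ge0$, we have
\begin{equation}\label{eq:energy}
  (q\nabla u,\nabla u)\le(f,u),
\end{equation}
so the states are bounded in $H^1_0(\Omega)$. As $2>d/2$, the
De~Giorgi--Nash estimate~\cite[Theorem~8.24]{GT} shows that they are also
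bounded in a H\"older space on each compact subset of $\Omega$. For
$u=S(q)$ and $u'=S(q')$, adding the two variational inequalities gives
\begin{equation}\label{eq:stab}
  (q'\nabla u'-q\nabla u,\nabla(u'-u))\le0,\qquad
  a\|\nabla(u'-u)\|\le\|(q'-q)\nabla u\|.
\end{equation}

\begin{definition}
We write $q_k\Hto q$ if, for every $g\in H^{-1}(\Omega)$, the solutions
$v_k,v\in H^1_0(\Omega)$ of
$-\nabla\cdot(q_k\nabla v_k)=g=-\nabla\cdot(q\nabla v)$ satisfy
$v_k\wto v$ in $H^1_0(\Omega)$ and $q_k\nabla v_k\wto q\nabla v$ in $L^2$.
\end{definition}

We use the following classical facts, see~\cite{MT}
or~\cite[Chapter~1]{Allaire}. The set $\Qad$ is sequentially H-compact.
H-convergence is local, and on $\Qad$ it is implied by $L^2$-convergence.
Finally, let two matrices in $\M$ have a common unit eigenvector $n$, with
eigenvalues $t_\pm$, and let them agree on $n^\perp$. If they alternate in
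layers with normal $n$ and equal, vanishing width, then the H-limit agrees
with both on $n^\perp$, and its eigenvalue for $n$ is the harmonic mean of
$t_\pm$. H-lower semicontinuity is always meant sequentially.

The next lemma is proved as in~\cite{Hehl,SW}.

\begin{lemma}\label{lem:cont}
Let $q_k\Hto q$ in $\Qad$, and let either $\gamma_k=\gamma\in[0,\infty]$
for all $k$, or $\gamma_k\to\gamma=\infty$. Then
$S_{\gamma_k}(q_k)\wto S_\gamma(q)$ in $H^1_0(\Omega)$. The convergence is
strong if $q_k\to q$ in $Q$.
\end{lemma}
\begin{proof}
Along a subsequence, the states $u_k$ converge to some $u$ weakly in
$H^1_0(\Omega)$, strongly in $L^2$, and a.e. The multipliers $\lambda_k$
converge to some $\lambda\ge0$ weakly in $L^2$, hence strongly in $H^{-1}$.
Thus $-\nabla\cdot(q\nabla u)+\lambda=f$. If $\gamma<\infty$, pointwise
convergence gives $\lambda=\gamma\max(u-\psi,0)^3$. If $\gamma=\infty$,
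then $u\le\psi$ by the bound in~\eqref{eq:state}, and
$(\lambda,u-\psi)=\lim(\lambda_k,u_k-\psi)\ge0$ gives complementarity. In
both cases $u=S_\gamma(q)$, so the whole sequence converges. The last
assertion follows from
\[
  a\|\nabla(u_k-u)\|^2\le(\lambda-\lambda_k,u_k-u)
  +((q-q_k)\nabla u,\nabla(u_k-u)).\qedhere
\]
\end{proof}

\subsection{Existence and Strong Convergence}
The first inequality below is the classical arithmetic mean bound. The
second is an elementary relative of the second-order bounds in the theory
of composites: lowering the H-limit requires a proportional amount of
variance.

\begin{lemma}\label{lem:variance}
Let $q_k\Hto q$ in $\Qad$. Assume that $q_k\to\tilde q$ and
$|q_k-\tilde q|^2\to\vartheta$ weakly$^*$ in $L^\infty$. Then
\[
  q\preccurlyeq\tilde q\quad\text{and}\quad
  a\tr(\tilde q-q)\le\vartheta\qquad\text{a.e.\ in }\Omega .
\]
\end{lemma}
\begin{proof}
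Let $e\in\R^d$ and $0\le\varphi\in C_c^\infty(\Omega)$, and put
$X=\int\varphi\,(\tilde q-q)e\cdot e\dx$. Choose $v\in C_c^\infty(\Omega)$
with $\nabla v=e$ on the support of $\varphi$. Let $v_k\in H^1_0(\Omega)$
solve $\nabla\cdot(q_k\nabla v_k)=\nabla\cdot(q\nabla v)$. Then
$z_k=\nabla(v_k-v)\wto0$. The convergence of the fluxes and a test with
$\varphi(v_k-v)$ give, respectively,
\[
  \int\varphi\,q_kz_k\cdot e\dx\to-X,\qquad
  \int\varphi\,q_k(e+z_k)\cdot z_k\dx\to0 .
\]
By symmetry of $q_k$, it follows that
$\int\varphi\,q_kz_k\cdot z_k\dx\to X$. Hence $X\ge0$ and
$\limsup\int\varphi|z_k|^2\dx\le X/a$. Since $z_k\wto0$, we also have
$X=-\lim\int\varphi\,(q_k-\tilde q)e\cdot z_k\dx$. The Cauchy--Schwarz
inequality now yields
\[
  0\le aX\le\liminf_{k\to\infty}\int\varphi\,|(q_k-\tilde q)e|^2\dx .
\]
The left inequality proves the first claim. Summing the right one over an
orthonormal basis proves the second.
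\end{proof}

\begin{proposition}\label{prop:lsc}
Let~\eqref{eq:T} hold a.e.\ on a measurable set $E\subset\Omega$, and let
$q_k\Hto q$ in $\Qad$. Then
\[
  \int_E|q-q_d|^2\dx\le\liminf_{k\to\infty}\int_E|q_k-q_d|^2\dx .
\]
If the integrals on the right converge to the one on the left, then
$q_k\to q$ in $L^2(E)$.
\end{proposition}
\begin{proof}
It suffices to consider subsequences as in Lemma~\ref{lem:variance}. For
these,
\begin{multline}\label{eq:defect}
  \lim_{k\to\infty}\int_E|q_k-q_d|^2\dx-\int_E|q-q_d|^2\dx\\
  =\int_E|\tilde q-q|^2+\vartheta+2(q-q_d):(\tilde q-q)\dx .
\end{multline}
On $E$ we have $2(q-q_d)\succcurlyeq-aI$. By Lemma~\ref{lem:variance},
\[
  2(q-q_d):(\tilde q-q)\ge-a\tr(\tilde q-q)\ge-\vartheta .
\]
So~\eqref{eq:defect} is at least $\int_E|\tilde q-q|^2\dx$. If it vanishes,
then $\tilde q=q$ on $E$, and~\eqref{eq:defect} reduces to
$\int_E\vartheta\dx=0$. This is the strong convergence.
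\end{proof}

\begin{theorem}\label{thm:existence}
Let~\eqref{eq:T} hold a.e.\ in $\Omega$, and let $j$ be admissible.
\begin{enumerate}
\item For each $\gamma\in[0,\infty]$, every minimizing sequence of
$(\mathrm P_\gamma)$ has a subsequence converging to a solution. In
particular, a solution exists.
\item If $\gamma_k\to\infty$, every sequence of global solutions of
$(\mathrm P_{\gamma_k})$ has a subsequence converging to a solution
of~\eqref{eq:P}.
\end{enumerate}
In both cases, the controls converge strongly in $L^p$ for all $p<\infty$,
and the states converge strongly in $H^1_0(\Omega)$.
\end{theorem}
\begin{proof}
Let $(q_k,u_k)$ be the sequence, and put $\gamma=\infty$ in case~(2). For
every $q'\in\Qad$,
\[
  \limsup_{k\to\infty}J(q_k,u_k)\le J(q',S_\gamma(q')).
\]
In case~(2), this holds because $S_{\gamma_k}(q')\to S(q')$ strongly and
$j$ is continuous. Pass to a subsequence with $q_k\Hto q$. Then
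$u_k\wto u=S_\gamma(q)$, so $j(u)\le\liminf j(u_k)$, and
Proposition~\ref{prop:lsc} gives $R(q)\le\liminf R(q_k)$. Hence $(q,u)$ is
optimal. Taking $q'=q$ shows that $R(q_k)\to R(q)$. The remaining claims
follow from Proposition~\ref{prop:lsc}, the bounds in $\Qad$, and
Lemma~\ref{lem:cont}.
\end{proof}

\section{Necessity of the Threshold for a Given Load}\label{sec:necessity}
Throughout this section, $f$, $\psi$, $\alpha$, and $q_d$ are fixed. Let
$\Omega_0$ be the essential union of the sets $\{\nabla S(q)\ne0\}$,
$q\in\Qad$. In other words, $\Omega_0$ is the smallest measurable set, up
to null sets, outside of which the gradient of each state vanishes a.e.
If $f\ne0$, then $S(q)\neq0$ by~\eqref{eq:state}, and so $|\Omega_0|>0$.

We first identify eigenpairs that can be improved by layering. We then
construct a state whose gradient is an eigenvector of this kind, and
finally make that property independent of the control which produces the
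state.

\subsection{Improvement by Layering}
\begin{lemma}\label{lem:layer}
Let $F\colon\Qad\to\R$ be H-lower semicontinuous with $F\le R$. Let
$q\in\Qad$ and $t\in(a,b)$. Suppose that on a set $E$ of positive measure
there is a measurable unit vector field $n$ with
\[
  qn=tn\qquad\text{and}\qquad q_dn\cdot n>\tfrac32t .
\]
Then $F(q)<R(q)$.
\end{lemma}
\begin{proof}
After shrinking $E$, the function $c=q_dn\cdot n$ satisfies
$c\ge\frac32t+\delta$ on $E$ for some $\delta>0$. For small
$\varepsilon>0$, set
\[
  t_\pm=\frac{t}{1\pm\varepsilon},\qquad
  q^\pm=q+1_E\,(t_\pm-t)\,n\otimes n\in\Qad .
\]
We claim that
\begin{equation}\label{eq:layer}
  F(q)\le\tfrac12\big(R(q^+)+R(q^-)\big).
\end{equation}
Let $\mathcal T\subset\M^3$ be the compact set of triples $(A,A^+,A^-)$
such that either $A^\pm=A$, or $A\nu=t\nu$ and
$A^\pm=A+(t_\pm-t)\nu\otimes\nu$ for some unit vector $\nu$. We
prove~\eqref{eq:layer} for all measurable maps $(q,q^+,q^-)$ with values in
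$\mathcal T$.

If the map is constant on the cells of a cubic grid, we alternate $q^+$ and
$q^-$ in each cell in layers of equal width with normal $\nu$. The harmonic
mean of $t_\pm$ is $t$. Hence the layered controls H-converge to $q$, while
their costs $R$ converge to the right-hand side of~\eqref{eq:layer}. This
proves~\eqref{eq:layer} for such maps. A general map is an $L^2$-limit of
these, as one sees by averaging over the cells and taking nearest points in
$\mathcal T$. Under $L^2$-convergence, $F$ is lower semicontinuous and $R$
is continuous, so~\eqref{eq:layer} follows.

On $E$ we have $|q^\pm-q_d|^2-|q-q_d|^2=(t_\pm-c)^2-(t-c)^2$. Therefore
\[
  R(q^+)+R(q^-)-2R(q)=\frac{t\varepsilon^2}{1-\varepsilon^2}
  \int_E\Big(\frac{3-\varepsilon^2}{1-\varepsilon^2}\,t-2c\Big)\dx ,
\]
which is negative for small $\varepsilon$.
\end{proof}

Suppose that~\eqref{eq:T} fails on a set of positive measure. Exhausting
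this set by countably many pieces, we find a subset $E$, a number
$t\in(a,b)$, a unit vector $e$, and $\delta>0$ with
\begin{equation}\label{eq:bad}
  |E|>0,\qquad q_d\text{ is bounded on }E,\qquad
  q_de\cdot e\ge\tfrac32t+\delta\text{ on }E .
\end{equation}
Lemma~\ref{lem:layer} with $q=tI$ and $n=e$ then rules out $F=R$. Together
with Proposition~\ref{prop:lsc}, this gives:

\begin{corollary}\label{cor:lsc}
The functional $R$ is H-lower semicontinuous on $\Qad$ if and only
if~\eqref{eq:T} holds a.e.\ in $\Omega$.
\end{corollary}

\subsection{Steering the Gradient of the State}
Condition~\eqref{eq:T} may fail only for directions close to $e$, so we
have to turn the gradient of the state towards $e$. We do this by inserting
thin layers, in the spirit of the strip variations of Lurie~\cite{Lurie}.

\begin{lemma}\label{lem:insert}
Let $q\in\Qad$, $u=S(q)$, $s\in[a,b]$, and let $\nu$ be a unit vector.
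Define
\[
  L(x)\xi=\xi+s^{-1}\big((q(x)-sI)\xi\cdot\nu\big)\,\nu .
\]
For every $\varepsilon>0$ and every $E\subset\Omega$ of positive measure,
there is $q'\in\Qad$ such that
\[
  q'=sI\quad\text{and}\quad|\nabla S(q')-L\nabla u|<\varepsilon
\]
on a subset of $E$ of positive measure.
\end{lemma}
\begin{proof}
Write $L\nabla u=\nabla u+\mu\nu$ and $y=sL\nabla u-q\nabla u$. Both $\mu$
and $y$ are square integrable, and $y\cdot\nu=0$. For $\theta\in(0,1)$, let
$\chi$ be the $1$-periodic extension of $1_{[0,\theta)}$, and let
$\chi_k(x)=\chi(k\,x\cdot\nu)$. Then $\chi_k\to\theta$ weakly$^*$. Set
\begin{align*}
  q_k&=(1-\chi_k)q+\chi_ksI, & w_k&=S(q_k)-u,\\
  \tau_k&=q_k\nabla S(q_k)-q\nabla u, & z_k&=\nabla w_k-\chi_k\mu\nu .
\end{align*}
In what follows, $c$ denotes constants independent of $k$ and $\theta$.
By~\eqref{eq:stab},
\begin{equation}\label{eq:sqrt}
  \limsup_{k\to\infty}\big(\|\nabla w_k\|+\|\tau_k\|\big)
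  \le c\lim_{k\to\infty}\|\chi_k\nabla u\|\le c\,\theta^{1/2}.
\end{equation}
We have $q_kz_k=\tau_k-\chi_ky$. Using $(\tau_k,\nabla w_k)\le0$ and
$y\cdot\nu=0$, we obtain
\begin{equation}\label{eq:z}
  a\|z_k\|^2\le(\tau_k-\chi_ky,\nabla w_k-\chi_k\mu\nu)
  \le-(\tau_k,\chi_k\mu\nu)-(\chi_ky,\nabla w_k).
\end{equation}

We claim that replacing $\chi_k$ by $\theta$ on the right causes an error
that vanishes as $k\to\infty$. By density, it is enough to check this for
$\mu\in C_c^\infty(\Omega)$ and $y\in C_c^\infty(\Omega;\nu^\perp)$. We can
write $(\chi_k-\theta)\nu=\nabla\rho_k$ with $\rho_k\to0$ uniformly, and
$\nabla\cdot\tau_k$ is bounded in $L^2$ by~\eqref{eq:state}. Hence
\[
  (\tau_k,(\chi_k-\theta)\mu\nu)=-(\nabla\cdot(\mu\tau_k),\rho_k)\to0 .
\]
Further, $\chi_k$ is constant along $\nu^\perp$, and $(w_k)$ is precompact
in $L^2$. Hence
\[
  ((\chi_k-\theta)y,\nabla w_k)=-((\chi_k-\theta)\nabla\cdot y,w_k)\to0 .
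\]

Now~\eqref{eq:sqrt} and~\eqref{eq:z} give
$\limsup\|z_k\|^2\le c\,\theta^{3/2}$. Consequently,
\[
  \liminf_{k\to\infty}
  \big|E\cap\{\chi_k=1\}\cap\{|z_k|<\varepsilon\}\big|
  \ge\theta|E|-c\,\theta^{3/2}\varepsilon^{-2}.
\]
This is positive for small $\theta$, and we take $q'=q_k$ with $k$ large.
\end{proof}

For $q\in\Qad$ with state $u=S(q)$, we define
\[
  Z(q,t)=\big\{x\in\Omega : q=tI,\;
  q_d\nabla u\cdot\nabla u>\tfrac32t|\nabla u|^2\big\}.
\]
Note that $\nabla u\ne0$ on this set.

\begin{lemma}\label{lem:steer}
If~\eqref{eq:T} fails on a subset of $\Omega_0$ of positive measure, then
$|Z(q,t)|>0$ for some $q\in\Qad$ and $t\in(a,b)$.
\end{lemma}
\begin{proof}
Choose $E\subset\Omega_0$, $t$, and $e$ as in~\eqref{eq:bad}. For
$s\in[a,b]$, let $\Sigma_s$ be the set of all $\xi\ne0$ with the following
property: for each $\varepsilon>0$ there is $q\in\Qad$ such that $q=sI$ and
$|\nabla S(q)-\xi|<\varepsilon$ on a subset of $E$ of positive measure.
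By~\eqref{eq:bad}, it suffices to find a multiple of $e$ in $\Sigma_t$.

First, $\Sigma_t$ is not empty. Since $E\subset\Omega_0$, some state
$u=S(q)$ has a nonzero gradient on a subset of $E$ of positive measure.
Take $s=t$ and any $\nu$ in Lemma~\ref{lem:insert}. As
$\det L=q\nu\cdot\nu/t>0$, the essential range of $L\nabla u$ on $E$
contains some $\xi\ne0$. Applying the lemma to the sets
$E\cap\{|L\nabla u-\xi|<\varepsilon\}$ shows $\xi\in\Sigma_t$. If $d=1$, we
are done.

Next, applying Lemma~\ref{lem:insert} on the sets in the definition of
$\Sigma_r$ gives
\begin{equation}\label{eq:step}
  \xi\in\Sigma_r\quad\Longrightarrow\quad
  \xi+\Big(\frac rs-1\Big)(\xi\cdot\nu)\nu\in\Sigma_s
\end{equation}
for all $r,s\in[a,b]$ and all unit vectors $\nu$. So if $\xi\in\Sigma_t$,
then
\[
  \xi_\nu=\xi-\Big(1-\frac tb\Big)(\xi\cdot\nu)\nu\in\Sigma_b .
\]
A second use of~\eqref{eq:step}, with normal parallel to $\xi_\nu$, shows
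$\frac bt\xi_\nu\in\Sigma_t$. Let $\nu$ vary in a plane containing $\xi$.
The oriented angle from $\xi$ to $\xi_\nu$ is a continuous odd function of
the angle from $\xi$ to $\nu$. This function depends only on $t/b$ and is
not identically zero. Thus the set of directions of $\Sigma_t$ contains a
spherical cap of fixed radius around each of its points. For $d\ge2$, it is
therefore the whole sphere.
\end{proof}

\subsection{States that Determine their Flux}
If $d\ge2$, two controls with the same state may have different fluxes. We
remove this freedom by making the flux extremal on a small dense open set.

\begin{lemma}\label{lem:rigid}
Let $q\in\Qad$ and $u=S(q)$. Let $D$ be an open cube whose closure lies in
$\{x\in\Omega: u(x)<\psi\}$. Then there are $q_k\in\Qad$ with
$|\{q_k\ne q\}|\to0$ such that, for all large $k$, the state $u_k=S(q_k)$
has the property
\[
  \hat q\in\Qad,\quad S(\hat q)=u_k\quad\Longrightarrow\quad
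  \hat q\nabla u_k=q_k\nabla u_k\ \text{ a.e.\ in }D .
\]
\end{lemma}
\begin{proof}
Choose an open set $G\subset D$ with $|G|<1/k$ that contains all points of
$D$ having at least one rational coordinate. Let $p$ be the distance to
$\R^d\setminus G$. Then $p\in H^1_0(D)$, $|\nabla p|=1$ a.e.\ in $G$, and
$\nabla p=0$ a.e.\ outside of $G$. Define
\[
  \sigma(x,\xi)=
  \begin{cases}
    \frac{a+b}2\,\xi-\frac{b-a}2\,|\xi|\,\nabla p(x), & x\in G,\\
    q(x)\xi, & x\in\Omega\setminus G .
  \end{cases}
\]
With respect to $\xi$, this map is Lipschitz with constant $b$ and strongly
monotone with constant $a$. By the existence theorem for monotone
variational inequalities~\cite[Chapter~III]{KS}, there is $u_k\in K$ with
\[
  (\sigma(\cdot,\nabla u_k),\nabla(v-u_k))\ge(f,v-u_k)\quad\forall v\in K .
\]
On $G$, put $z=\nabla u_k-|\nabla u_k|\nabla p$ and
$O=I-2z\otimes z/|z|^2$, with $O=I$ where $z=0$. The matrix $O$ is
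symmetric and orthogonal, and $O\nabla u_k=|\nabla u_k|\nabla p$. Set
\[
  q_k=\tfrac{a+b}2I-\tfrac{b-a}2O\ \text{ on }G,\qquad
  q_k=q\ \text{ on }\Omega\setminus G .
\]
Then $q_k\in\Qad$ and $q_k\nabla u_k=\sigma(\cdot,\nabla u_k)$, so
$u_k=S(q_k)$. By~\eqref{eq:stab} and the uniform H\"older bound, $u_k\to u$
in $H^1_0(\Omega)$ and uniformly on $D$. Thus $u_k<\psi$ on $D$ for large
$k$.

Fix such a $k$, and let $S(\hat q)=u_k$. By~\eqref{eq:state}, the field
$\tau=(\hat q-q_k)\nabla u_k$ is divergence-free in $D$. In particular,
$\int_G\tau\cdot\nabla p\dx=0$. On $G$,
\[
  \tau=\big(\hat q-\tfrac{a+b}2I\big)\nabla u_k
  +\tfrac{b-a}2|\nabla u_k|\nabla p ,
\]
and the first summand has length at most $\frac{b-a}2|\nabla u_k|$. Hence
$\tau\cdot\nabla p\ge0$ a.e.\ in $G$, with equality only where $\tau=0$. We
conclude that $\tau=0$ a.e.\ in $G$.

Finally, let $T$ be an open axis-parallel box with rational vertices and
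$\overline T\subset D$. Since $\partial T\subset G$, the set $T\setminus G$
is compact. Choose $\eta\in C_c^\infty(T)$ with $\eta=1$ near this set.
Testing $\nabla\cdot\tau=0$ with the functions $\eta x_i$ gives
$\int_T\tau\dx=0$. As $T$ was arbitrary, $\tau=0$ a.e.\ in $D$.
\end{proof}

\subsection{Characterization of Solvability}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f\in L^2(\Omega)$, $q_d\in Q$, and $\psi,\alpha>0$ be arbitrary.
Problem~\eqref{eq:P} has a solution for every admissible $j$ if and only if
\[
  q_d\preccurlyeq\tfrac32q_{\min}I\quad\text{a.e.\ in }\Omega_0 .
\]
If this condition fails, there is a nonnegative admissible $j$ of class
$C^\infty$ for which~\eqref{eq:P} has no solution.
\end{theorem}
\begin{proof}
Suppose that the condition holds. Take a minimizing sequence with
$q_k\Hto q$. Define $\bar q=q$ on $\Omega_0$ and $\bar q=\Pi(q_d)$
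elsewhere. Then $\bar q\nabla S(q)=q\nabla S(q)$, so $S(\bar q)=S(q)$ is
the weak limit of $S(q_k)$. Proposition~\ref{prop:lsc} on $\Omega_0$ and
the minimality of $\Pi(q_d)$ elsewhere give $R(\bar q)\le\liminf R(q_k)$.
Hence $\bar q$ is optimal.

Now suppose that the condition fails. For $v\in H^1_0(\Omega)$, let
\[
  \Phi(v)=\inf\{R(q): q\in\Qad,\ S(q)=v\}\in[0,\infty].
\]

\emph{Step 1: $\Phi$ is strongly lower semicontinuous, and the infimum is
attained when it is finite.} Let $S(q_k)=v_k\to v$ strongly in
$H^1_0(\Omega)$. Along a subsequence, $q_k\to q\in\Qad$ weakly$^*$ in
$L^\infty$. We may pass to the limit in the variational inequality, which
gives $S(q)=v$. Both claims follow from the weak lower semicontinuity of
$R$.

\emph{Step 2: $\Phi$ is not weakly sequentially lower semicontinuous.}
Assume that it is. Then $F=\Phi\circ S$ is H-lower semicontinuous by
Lemma~\ref{lem:cont}, and $F\le R$. Take $q$ and $t$ from
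Lemma~\ref{lem:steer}, and let $u=S(q)$. The set $\{u<\psi\}$ is open, and
$\nabla u=0$ a.e.\ on $\{u=\psi\}$. So there is a cube $D$ as in
Lemma~\ref{lem:rigid} with $|Z(q,t)\cap D|>0$. Let $q_k$ and $u_k$ be given
by that lemma. Since $|\{q_k\ne q\}|\to0$ and $\nabla u_k\to\nabla u$ in
measure, the set $E=Z(q_k,t)\cap D$ has positive measure for large $k$.

Fix a large $k$, and let $\hat q$ attain $\Phi(u_k)$. Then
$F(\hat q)=R(\hat q)$. On the other hand, Lemma~\ref{lem:rigid} gives
$\hat q\nabla u_k=t\nabla u_k$ a.e.\ on $E$. Lemma~\ref{lem:layer} with
$n=\nabla u_k/|\nabla u_k|$ yields $F(\hat q)<R(\hat q)$, a contradiction.

\emph{Step 3: Construction of $j$.} By Step~2 and the compact embedding
into $L^2(\Omega)$, there is $\bar u\in H^1_0(\Omega)$ such that
\[
  m:=\lim_{s\downarrow0}m(s)<\Phi(\bar u),\qquad\text{where }
  m(s)=\inf\{\Phi(v):\|v-\bar u\|^2\le s\}.
\]
By Step~1, there is $\delta>0$ such that $\Phi(v)>m$ whenever
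$\|\nabla(v-\bar u)\|^2\le2\delta$. With a probability density
$\rho\in C_c^\infty(1,2)$, put $\omega(0)=0$ and
\[
  \omega(s)=s+\int_1^2\big(m-m(rs)\big)\rho(r)\,\mathrm dr,\qquad s>0 .
\]
The function $m-m(\cdot)$ is bounded, nonnegative, and nondecreasing, and it
tends to zero at the origin. Hence $\omega$ is continuous and increasing on
$[0,\infty)$ and smooth on $(0,\infty)$. Moreover, $\omega(s)>m-m(s)$ for
$s>0$. Choose a smooth nondecreasing $\zeta$ with $\zeta=0$ on
$(-\infty,\delta]$ and $\zeta=1$ on $[2\delta,\infty)$, and define
\[
  j(v)=\alpha\,\omega\big(\|v-\bar u\|^2\big)\,
  \zeta\big(\|\nabla(v-\bar u)\|^2\big).
\]
This functional vanishes near $\bar u$ and is smooth away from $\bar u$, so
it is of class $C^\infty$. As a product of nonnegative weakly lower
semicontinuous functionals, it is weakly lower semicontinuous.

We have $j(v)+\alpha\Phi(v)>\alpha m$ for every $v$. If
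$\|\nabla(v-\bar u)\|^2\le2\delta$, this follows from the choice of
$\delta$. Otherwise $s=\|v-\bar u\|^2>0$, and
$j(v)+\alpha\Phi(v)\ge\alpha(\omega(s)+m(s))>\alpha m$. By the definition
of $m$, there are also $v_k$ with $\|v_k-\bar u\|\to0$ and
$\Phi(v_k)\to m$. They satisfy $j(v_k)\to0$. So the infimum
in~\eqref{eq:P} equals $\alpha m$ and is not attained.
\end{proof}

\section{Non-Existence for Tracking-Type and Regularized Problems}
\label{sec:tracking}
In this section, we show that $\frac32$ cannot be increased by restricting
to $j(u)=\frac12\|u-u_d\|^2$, by penalizing the obstacle, or by removing
it. We use the classical reduction of compliance maximization to a
nonconvex variational problem~\cite{MT2,GKR}. For $C\in\Sym$ and
$\xi\in\R^d$, let
\[
  W(C,\xi)=\min_{A\in\M}\Big(A\xi\cdot\xi+\tfrac12|A-C|^2\Big).
\]
Completing the square shows that the minimum is attained at
$A=\Pi(C-\xi\otimes\xi)$. Let $V(C,\cdot)$ be the convex envelope of
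$W(C,\cdot)$.

For weights $\theta_i>0$ with sum one, the minimum of
$\sum\theta_iA_i\xi_i\cdot\xi_i$ subject to $\sum\theta_i\xi_i=\xi$ is
$(\sum\theta_iA_i^{-1})^{-1}\xi\cdot\xi$. Therefore
\begin{equation}\label{eq:V}
  V(C,\xi)=\tfrac12|C|^2+\min_{(N,M,\kappa)\in\mathcal C}
  \Big(N^{-1}\xi\cdot\xi-M:C+\tfrac12\kappa\Big),
\end{equation}
where the compact set $\mathcal C$ is the convex hull of
$\{(A^{-1},A,|A|^2):A\in\M\}$. In particular, $V$ and $W$ are continuous.

\begin{lemma}\label{lem:nonconvex}
If $C$ has an eigenvalue $c>\frac32a$, then $V(C,\xi)<W(C,\xi)$ for some
$\xi$.
\end{lemma}
\begin{proof}
Let $e$ be a corresponding unit eigenvector. On the open set of $r>0$ with
$t:=c-r^2\in(a,b)$, the formula for the minimizer gives
\[
  W(C,re)=cr^2-\tfrac12r^4+\text{const}.
\]
The second derivative in $r$ is $2c-6r^2=6t-4c$. It is negative for
$a<t<\min(b,\frac23c)$, and $V(C,re)<W(C,re)$ at these points.
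\end{proof}

Our load will be the divergence of the flux associated with $V$, and we
need it to be square integrable although $q_d$ is not constant. The next
proof bounds the envelope from above by a quadratic, a standard device in
the regularity theory of envelopes~\cite{BKK}. For $H^1$-regularity of
optimal fluxes in two-phase design, see~\cite{Casado}.

\begin{lemma}\label{lem:flux}
The function $V(C,\cdot)$ is differentiable. If $B\subset\Omega$ is an open
ball, $q_d\in W^{2,1}(B;\Sym)$, and $\bar u\in C_c^\infty(B)$, then
$\bar\sigma=\frac12\nabla_\xi V(q_d,\nabla\bar u)$ belongs to
$H^1(\Omega;\R^d)$ and has compact support in $B$.
\end{lemma}
\begin{proof}
Write $V_0=V-\frac12|C|^2$. Let $(N,M,\kappa)$ be a minimizer
in~\eqref{eq:V}, and put $\sigma=N^{-1}\xi$. Since $N^{-1}\preccurlyeq bI$,
we have for all $C'$ and $z$
\begin{equation}\label{eq:upper}
  V_0(C',\xi+z)\le V_0(C,\xi)+2\sigma\cdot z+b|z|^2-M:(C'-C).
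\end{equation}
Taking $C'=C$ shows that $2\sigma$ is the only subgradient of the convex
function $V(C,\cdot)$ at $\xi$. Thus $\nabla_\xi V(C,\xi)=2\sigma$.

Let $\sigma'$ and $M'$ belong to a second point $(C',\xi')$. By convexity,
the left-hand side of~\eqref{eq:upper} is at least
$V_0(C',\xi')+2\sigma'\cdot(\xi+z-\xi')$. With $z=(\sigma'-\sigma)/b$, we
obtain
\[
  V_0(C',\xi')-V_0(C,\xi)\le2\sigma'\cdot(\xi'-\xi)
  -\tfrac1b|\sigma'-\sigma|^2-M:(C'-C).
\]
We add the same inequality with the two points exchanged and apply Young's
inequality. The result is
\begin{equation}\label{eq:sigma}
  |\sigma'-\sigma|^2\le b^2|\xi'-\xi|^2+b\,(M'-M):(C'-C).
\end{equation}

Now select a minimizer in~\eqref{eq:V} at $(q_d(x),\nabla\bar u(x))$
measurably in $x$. Its component $M(x)\in\M$ is bounded. The field
$\bar\sigma$ is bounded and vanishes where $\nabla\bar u=0$. Choose
$0\le\eta\in C_c^\infty(B)$ with $\eta=1$ near the support of $\bar u$, and
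write $\delta_hg=g(\cdot+h)-g$. For small $h\in\R^d$,~\eqref{eq:sigma} and
a change of variables give
\[
  \|\delta_h\bar\sigma\|^2=\int\eta\,|\delta_h\bar\sigma|^2\dx
  \le b^2\|\delta_h\nabla\bar u\|^2
  +b\int M:\delta_{-h}(\eta\,\delta_hq_d)\dx .
\]
The right-hand side is $O(|h|^2)$, because
\[
  \|\delta_{-h}(\eta\,\delta_hq_d)\|_{L^1}
  \le|h|\,\|\nabla(\eta\,\delta_hq_d)\|_{L^1}
  \le c\,|h|^2\|q_d\|_{W^{2,1}(B)} .
\]
Hence $\bar\sigma\in H^1(\Omega;\R^d)$.
\end{proof}

We also need the classical relaxation theorem, see~\cite[Chapter~X]{ET}.
Let $g$ be a Carath\'eodory integrand on $B\times\R^d$ with
$a|\xi|^2\le g(x,\xi)\le b|\xi|^2+g_0(x)$, $g_0\in L^1(B)$, and let
$g^{**}$ be its convex envelope in $\xi$. Then every $v\in H^1_0(B)$ is the
weak limit of functions $v_k\in H^1_0(B)$ with
$\int_Bg(x,\nabla v_k)\dx\to\int_Bg^{**}(x,\nabla v)\dx$.

\begin{theorem}\label{thm:tracking}
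Let $q_d\in Q$ be of class $W^{2,1}$ on an open ball $B\subset\Omega$, and
let~\eqref{eq:T} fail on a subset of $B$ of positive measure. Then there
are $\bar u\in C_c^\infty(B)$ and $f\in L^2(\Omega)$ with the following
property. For all $\alpha,\psi>0$ and all $\gamma\in[0,\infty]$, problem
$(\mathrm P_\gamma)$ with
\[
  j(u)=\tfrac12\|u-u_d\|^2,\qquad u_d=\bar u+\alpha f,
\]
has no solution.
\end{theorem}
\begin{proof}
\emph{Step 1: The data.} The essential range of $q_d$ on $B$ contains a
matrix with an eigenvalue greater than $\frac32a$. By
Lemma~\ref{lem:nonconvex} and continuity of $V$ and $W$, there is $\xi_0$
with $V(q_d,\xi_0)<W(q_d,\xi_0)$ on a compact set $E\subset B$ of positive
measure. Multiplying an affine function that is negative on $B$ by a
cut-off, we find $\bar u\in C_c^\infty(B)$ with $\bar u\le0$ and
$\nabla\bar u=\xi_0$ on $E$. Put $f=-\nabla\cdot\bar\sigma$, which is in
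$L^2(\Omega)$ by Lemma~\ref{lem:flux}.

\emph{Step 2: A strict lower bound.} By convexity and the choice of $f$,
the function $\bar u$ minimizes $\int_\Omega V(q_d,\nabla v)\dx-2(f,v)$
over $H^1_0(\Omega)$. Let $m$ be the minimal value. For all $q\in\Qad$ and
$v\in H^1_0(\Omega)$,
\begin{equation}\label{eq:E}
\begin{aligned}
  \mathcal E(q,v)&:=R(q)+(q\nabla v,\nabla v)-2(f,v)\\
  &\ge\int_\Omega W(q_d,\nabla v)\dx-2(f,v)\ge m .
\end{aligned}
\end{equation}
For $v=\bar u$, the last inequality is strict because $|E|>0$. Let
$u=S_\gamma(q)$ and $c_0=\alpha(f,\bar u)+\frac{\alpha^2}2\|f\|^2$.
Expanding the square and using~\eqref{eq:energy}, we find
\begin{equation}\label{eq:J}
\begin{aligned}
  J(q,u)-c_0&=\tfrac12\|u-\bar u\|^2+\alpha\big(R(q)-(f,u)\big)\\
  &\ge\tfrac12\|u-\bar u\|^2+\alpha\,\mathcal E(q,u).
\end{aligned}
\end{equation}
Whether or not $u=\bar u$, it follows that $J(q,u)>c_0+\alpha m$.

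\emph{Step 3: The bound is the infimum.} Apply the relaxation theorem to
$g(x,\xi)=W(q_d(x),\xi)$ and $\bar u$, and extend the functions $v_k$ by
zero. Since $W(C,\cdot)$ is minimal at the origin, we have $W(C,0)=V(C,0)$.
Hence $q_k=\Pi(q_d-\nabla v_k\otimes\nabla v_k)$ satisfies
$\mathcal E(q_k,v_k)\to m$. The function $w_k=S_0(q_k)$ minimizes
$\mathcal E(q_k,\cdot)$, so~\eqref{eq:E} gives
\[
  a\|\nabla(v_k-w_k)\|^2\le\mathcal E(q_k,v_k)-\mathcal E(q_k,w_k)
  \le\mathcal E(q_k,v_k)-m\to0 .
\]
Thus $w_k\wto\bar u$ and $R(q_k)-(f,w_k)=\mathcal E(q_k,w_k)\to m$.

Pass to a subsequence with $q_k\Hto q$. Then $S_0(q)=\bar u$. As
$\bar u\le\psi$, we also have $S_\gamma(q)=\bar u$, and
Lemma~\ref{lem:cont} yields $S_\gamma(q_k)\wto\bar u$. The identity
in~\eqref{eq:J} now shows that $J(q_k,S_\gamma(q_k))\to c_0+\alpha m$.
\end{proof}

The obstacle is inactive at the limit state $\bar u$, which is why the same
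data work for all $\gamma$. Theorems~\ref{thm:existence}
and~\ref{thm:tracking} combine to the following equivalence.

\begin{corollary}
Let $q_d\in Q$ be locally of class $W^{2,1}$, and fix $\alpha,\psi>0$ and
$\gamma\in[0,\infty]$. Problem $(\mathrm P_\gamma)$ with
$j(u)=\frac12\|u-u_d\|^2$ is solvable for all $f,u_d\in L^2(\Omega)$ if and
only if~\eqref{eq:T} holds a.e.\ in $\Omega$.
\end{corollary}

\section{Examples}\label{sec:examples}
We make the construction explicit for isotropic desired controls, and then
apply the results to the data used in~\cite{Hehl}.

\subsection{Example 1: A Constant Isotropic Desired Control}
Let $q_d=cI$ with $\frac32a<c\le b$, so that $q_d\in\Qad$. Up to an
additive constant, $W(cI,\xi)=w(|\xi|)$, where
\[
  w(r)=\begin{cases}
    cr^2-\frac12r^4, & r^2\le c-a,\\
    ar^2+\frac12(c-a)^2, & r^2\ge c-a .
  \end{cases}
\]
Put $t^*=c-\frac a2$, $r_1=\sqrt{a/2}$, and $r_2=t^*r_1/a$. The function
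$w$ is convex, then concave, then convex again. It has a common tangent of
slope $2t^*r_1$ at $r_1$ and $r_2$. Hence $V<W$ exactly for
$r_1<|\xi|<r_2$, and $\frac12\nabla_\xi V=\ell(|\xi|)\xi$ with
\[
  \ell(r)=\begin{cases}
    c-r^2, & r\le r_1,\\
    t^*r_1/r, & r_1\le r\le r_2,\\
    a, & r\ge r_2 .
  \end{cases}
\]
Take any ball $B\subset\Omega$ and any nonpositive
$\bar u\in C_c^\infty(B)$ with $\max|\nabla\bar u|>r_1$. By Steps~2 and~3
above, the bounded data
\[
  f=-\nabla\cdot\big(\ell(|\nabla\bar u|)\nabla\bar u\big),\qquad
  u_d=\bar u+\alpha f
\]
define a tracking problem without a solution. The interval $(r_1,r_2)$
closes as $c\downarrow\frac32a$.

\subsection{Example 2: An Anisotropic Test Problem}
The computations in~\cite[Section~5]{Hehl} use $\Omega=(-1,1)^2$, $a=0.5$,
$b=10$, $\psi=0.5$, $\alpha=0.1$, a nonzero polynomial load, and
$q_d=\operatorname{diag}(1+x_1^2,1)$. Here~\eqref{eq:T} fails at every
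point. Theorem~\ref{thm:main} provides an admissible $j$ for
which~\eqref{eq:P} with these data has no solution.
Theorem~\ref{thm:tracking} provides an unsolvable tracking problem with
suitable $f$ and $u_d$.

The objective in those computations also contains the barrier
\[
  -\beta\int_\Omega\log\det(q-aI)+\log\det(bI-q)\dx,\qquad\beta=10^{-4}.
\]
It does not restore H-lower semicontinuity. For
$q=\operatorname{diag}(1,t)$, the part of the control cost density that
depends on $t$ is
\[
  g(t)=\tfrac\alpha2(t-1)^2-\beta\log(t-a)-\beta\log(b-t).
\]
At $s=1/t$, the second derivative of $s\mapsto g(1/s)$ equals
\[
  t^3\Big(\alpha(3t-2)+\beta\frac{2a-t}{(t-a)^2}
  +\beta\frac{2b-t}{(b-t)^2}\Big),
\]
and for $t=0.6$ the bracket is less than $-0.015$. For small $\varepsilon$,
fine layers of $\operatorname{diag}(1,0.6/(1\pm\varepsilon))$ with normal
$(0,1)$ therefore have a limiting cost strictly below that of their H-limit.
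We do not claim that the particular instance computed in~\cite{Hehl}, with
its specific $u_d$, lacks a solution. Its solvability does not, however,
follow from H-lower semicontinuity of the control cost.

\section{Summary and Outlook}\label{sec:outlook}
The existence theory for coefficient control of the obstacle problem
extends from $q_d=0$ to $q_d\preccurlyeq\frac32q_{\min}I$, and the constant
is optimal. For larger desired controls, one can change the cost. If
$q_d\in\Qad$, the functional
\[
  \int_\Omega\tr\big(q_d^{-1}q+q_dq^{-1}-2I\big)\dx
\]
is nonnegative and vanishes only at $q_d$. It is H-lower semicontinuous,
since an H-limit and its inverse lie below the weak limits of $q_k$ and
$q_k^{-1}$, respectively~\cite[Chapter~1]{Allaire}.

Two questions on tracking functionals remain open here. We do not know for
which prescribed loads the counterexample in Theorem~\ref{thm:main} can be
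chosen of tracking type, nor how far the regularity of $q_d$ in
Theorem~\ref{thm:tracking} can be lowered.

\begin{thebibliography}{99}
\bibitem{Allaire} G.~Allaire, \emph{Shape Optimization by the
Homogenization Method}, Springer, New York, 2002.

\bibitem{BKK} J.~M.~Ball, B.~Kirchheim, and J.~Kristensen, Regularity of
quasiconvex envelopes, \emph{Calc. Var. Partial Differential Equations} 11
(2000), 333--359.

\bibitem{Baranger} J.~Baranger, Existence de solutions pour des probl\`emes
d'optimisation non convexe, \emph{J. Math. Pures Appl.} 52 (1973).

\bibitem{Bidaut} M.~F.~Bidaut, Existence theorems for usual and approximate
solutions of optimal control problems, \emph{J. Optim. Theory Appl.} 15
(1975).

\bibitem{BCM} G.~Buttazzo, J.~Casado-D\'iaz, and F.~Maestre, Optimal
coefficients for elliptic PDEs, arXiv:2512.08431.

\bibitem{BCM2} G.~Buttazzo, J.~Casado-D\'iaz, and F.~Maestre, Optimization
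problems for elliptic PDEs, arXiv:2601.01591.

\bibitem{CabibDalMaso} E.~Cabib and G.~Dal~Maso, On a class of optimum
problems in structural design, \emph{J. Optim. Theory Appl.} 56 (1988),
39--65.

\bibitem{Casado} J.~Casado-D\'iaz, Smoothness properties for the optimal
mixture of two isotropic materials: the compliance and eigenvalue problems,
\emph{SIAM J. Control Optim.} 53 (2015), 2319--2349.

\bibitem{DH} K.~Deckelnick and M.~Hinze, Identification of matrix
parameters in elliptic PDEs, \emph{Control Cybernet.} 40 (2011), 957--969.

\bibitem{ET} I.~Ekeland and R.~Temam, \emph{Convex Analysis and Variational
Problems}, North-Holland, Amsterdam, 1976.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

\bibitem{GKR} J.~Goodman, R.~V.~Kohn, and L.~Reyna, Numerical study of a
relaxed variational problem from optimal design, \emph{Comput. Methods
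Appl. Mech. Engrg.} 57 (1986), 107--127.

\bibitem{HKLS} J.~Haslinger, M.~Ko\v{c}vara, G.~Leugering, and M.~Stingl,
Multidisciplinary free material optimization, \emph{SIAM J. Appl. Math.} 70
(2010), 2709--2728.

\bibitem{Hehl} A.~Hehl, D.~Khimin, I.~Neitzel, N.~Simon, T.~Wick, and
W.~Wollner, Coefficient control of variational inequalities,
arXiv:2307.00869.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia, \emph{An Introduction to
Variational Inequalities and Their Applications}, Academic Press, New York,
1980.

\bibitem{Lurie} K.~A.~Lurie, \emph{Applied Optimal Control Theory of
Distributed Systems}, Plenum Press, New York, 1993.

\bibitem{Murat} F.~Murat, Contre-exemples pour divers probl\`emes o\`u le
contr\^ole intervient dans les coefficients, \emph{Ann. Mat. Pura Appl.}
112 (1977), 49--68.

\bibitem{MT} F.~Murat and L.~Tartar, H-convergence, in \emph{Topics in the
Mathematical Modelling of Composite Materials}, Birkh\"auser, Boston, 1997,
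21--43.

\bibitem{MT2} F.~Murat and L.~Tartar, Calculus of variations and
homogenization, in \emph{Topics in the Mathematical Modelling of Composite
Materials}, Birkh\"auser, Boston, 1997, 139--173.

\bibitem{Rodrigues} J.-F.~Rodrigues, \emph{Obstacle Problems in
Mathematical Physics}, North-Holland, Amsterdam, 1987.

\bibitem{SW} N.~Simon and W.~Wollner, Control in the coefficients of an
obstacle problem, arXiv:2405.20074.
\end{thebibliography}

\end{document}
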